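\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Dimension-free metrics are necessary for\\ dimension-free convergence of empirical measures}
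\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Hu and Long introduced a class of integral probability metrics and showed that mean-field interactions that are Lipschitz in one of them escape the curse of dimensionality (CoD). We ask whether there is any other way to escape it. Among Wasserstein-Lipschitz interactions there is not, once Lipschitz continuity in the new metric is relaxed to H\"older continuity. We prove three results. 1. On the unit ball, a pseudometric below the Wasserstein metric in which empirical measures converge at rate $n^{-a}$ is H\"older continuous in a metric of the class. The critical exponent is $2a/(2a+1)$, and we find the optimal modulus up to constants independent of the dimension. 2. For bounded autonomous coefficients, a McKean-Vlasov particle system converges without CoD from all initial laws if and only if its drift and diffusion matrix are H\"older continuous in a metric of the class. 3. For particle convergence at rate $n^{-a}$, $a\le1/2$, the critical exponent is $a/(a+2)$. At the Monte Carlo rate the two exponents are $1/2$ and $1/5$. We also show that kernel metrics alone do not suffice for the first result.
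\end{abstract}

\section{Introduction}\label{sec:intro}

The empirical measure of $n$ independent points in $\RR^d$, $d\ge3$, generally lies at Wasserstein distance of order $n^{-1/d}$ from their law \cite{Dudley,FG}. A particle system whose coefficients are only Wasserstein-Lipschitz can inherit this curse of dimensionality (CoD); see \cite[Example 2.10]{AL}. Several additional conditions are known to remove it. The interaction may be pairwise \cite{Sznitman}, or it may have enough derivatives in the measure \cite{CST,AL}. Han, Hu and Long \cite{HHL} gave a condition that requires no derivatives, namely Lipschitz continuity in an integral probability metric (IPM)
\begin{equation}\label{eq:ipm}
\D_\Phi(\mu,\nu)=\sup_{f\in\Phi}\Bigl|\int f\ud\mu-\int f\ud\nu\Bigr|
\end{equation}
whose test class $\Phi$ has Rademacher complexity of order $n^{-1/2}$. We call such classes \emph{admissible}.

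All of these conditions are sufficient, and we know of no characterization of the interactions that escape the CoD. Since the class of metrics in \cite{HHL} is defined by axioms, one can ask whether it is exhaustive:
\begin{quote}
\emph{If a distance, a functional or a particle system converges without CoD, must it be controlled by $\D_\Phi$ for some admissible $\Phi$?}
\end{quote}
The hypothesis is only a convergence rate for a nonlinear object, and the conclusion asks for one class of linear statistics that works for every pair of measures. We show that the answer is yes with H\"older control and no with Lipschitz control, and we determine the critical exponents. Here ``without CoD'' means that exponents are independent of $d$ and constants grow at most polynomially in $d$. Some growth of the constants turns out to be unavoidable.

The closest precedents that we know come from property testing. Testable graph parameters are characterized by continuity in the cut metric \cite{BCLSV}. Blais and Yoshida \cite{BY} proved that a property of Boolean functions is testable from a constant number of samples exactly when it is essentially determined by boundedly many densities, and Dwork and Tankala \cite{DT} gave a computationally efficient version. Feldman and Ghazi \cite{FGh} compared statistics of $k$ samples with statistics of a single sample. Our Lemma~\ref{lem:witness} is in this spirit: it applies the standard hybrid argument to a Bernstein polynomial. In another direction, Vayer and Gribonval \cite{VG} bound Wasserstein distances by powers of kernel metrics on restricted sets of measures. We restrict the distance and allow all measures.

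\medskip
The paper establishes the following.
\begin{enumerate}
\item A pseudometric $\rho\le\W$ with sampling error $n^{-a}$ on the unit ball satisfies $\rho\le C(\sqrt d\,\D_\Phi)^\theta$ for an admissible $\Phi$ and every $\theta<2a/(2a+1)$. Consequently it also escapes the CoD for adaptively chosen samples (Theorem~\ref{thm:static}).
\item The modulus behind this bound is optimal, including its logarithmic factor and its dependence on $d$ (Theorem~\ref{thm:sharp}). No version with an exponent independent of $d$ holds for kernel metrics (Proposition~\ref{prop:rkhs}).
\item If the one-particle marginals of a McKean-Vlasov system converge at rate $n^{-a}$, its drift and diffusion matrix are $\theta$-H\"older in an admissible IPM for every $\theta<a/(a+2)$ (Theorem~\ref{thm:dynamic}). This gives a necessary and sufficient condition for propagation of chaos without CoD (Theorem~\ref{thm:iff}).
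\item For $a\le1/2$ the threshold $a/(a+2)$ cannot be raised, even if the convergence is pathwise (Theorem~\ref{thm:dynsharp}).
\end{enumerate}

\medskip
{\bf\noindent Notations.}
The Euclidean norm is $\|\cdot\|$, the closed centered ball of radius $R$ is $\BB_R$, and $\BB=\BB_1$. The projection onto $\BB_R$ is $\Pi_R$. We write $\cP(E)$ for the probability measures on $E$, $\cP^p(\RR^d)$ for those with finite $p$-th moment, and $\mu f=\int f\ud\mu$. For $z=(z^1,\dots,z^k)$ we set $L(z)=\frac1k\sum_i\delta_{z^i}$. The empirical measure of $n$ independent samples from $\mu$ is $\hat\mu^n$. A functional of a measure is called Lipschitz if it is so for the 1-Wasserstein metric $\W$. We use \eqref{eq:ipm} for arbitrary function classes. Recall that a $\delta$-separated subset of the unit ball of an $N$-dimensional normed space has at most $(1+2/\delta)^N$ points, and that a maximal one is a $\delta$-net. Constants $c,C>0$ may change between lines, but never depend on $d$ or $n$.

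\section{A Converse for Integral Probability Metrics}\label{sec:static}

The following conditions are those of \cite[Assumption 2.2]{HHL}. Throughout, $\xi_1,\xi_2,\dots$ are independent uniform signs.

\begin{defn}[admissible class]
A class $\Phi$ of functions on $\RR^d$ is \emph{admissible} if, for some constants $A_1,A_2,A_3$:
\begin{enumerate}
\item[(a)] the only finite signed measure that annihilates $\Phi$ is zero;
\item[(b)] $\mathrm{Lip}(f)\le A_1$ and $|f(0)|\le A_2$ for all $f\in\Phi$;
\item[(c)] $\EE\sup_{f\in\Phi}|\sum_{i=1}^n\xi_if(x^i)|\le A_3\bigl(\sum_{i=1}^n(\|x^i\|^2+1)\bigr)^{1/2}$ for all $n$ and all $x^1,\dots,x^n$.
\end{enumerate}
It is \emph{normalized} if it is admissible with $A_1=A_2=A_3=1$.
\end{defn}

By \cite[Theorem 2.7]{HHL}, an admissible class satisfies
\begin{equation}\label{eq:HHL}
\D_\Phi\le A_1\W,\qquad \EE\,\D_\Phi(\mu,\hat\mu^n)\le2A_3\sqrt{(R^2+1)/n}\quad\text{for }\mu\in\cP(\BB_R).
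\end{equation}
We now take estimates of this form as the hypothesis.

\begin{assu}[sampling rate]\label{assu:rate}
Let $0<a\le1/2$ and $d>1/a$. The pseudometric $\rho$ on $\cP(\BB)$ satisfies $\rho\le\W$ and
\[
\EE\,\rho(\mu,\hat\mu^n)\le n^{-a}\qquad\text{for all }\mu\in\cP(\BB),\ n\ge1.
\]
\end{assu}

The condition $d>1/a$ says that $\rho$ converges faster than $\W$. Multiplicative constants can be absorbed by rescaling $\rho$. No convexity is assumed. In particular, we allow $\rho(\mu,\nu)=\|F(\mu)-F(\nu)\|$ for a nonlinear functional $F$ with values in a normed space.

\begin{rem}
Using the empirical measure as the estimator costs only a change of exponent. Suppose that some estimators $\Theta_k:\BB^k\to\cP(\BB)$ have expected $\rho$-error at most $k^{-b}$ for every $\mu$. Apply $\Theta_k$ to $k$ draws from $\hat\mu^n$. An index is repeated with probability at most $k^2/(2n)$, and otherwise the draws are independent with law $\mu$. Hence $\EE\rho(\mu,\hat\mu^n)\le2k^{-b}+k^2/n$, which is $O(n^{-b/(b+2)})$ for a suitable $k$.
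\end{rem}

\subsection{Construction of Test Functions}

At a fixed accuracy, a functional with small sampling bias is controlled by finitely many linear statistics.

\begin{lem}\label{lem:witness}
Let $0<\eps\le R$ and $k\ge1$. Let $F:\cP(\BB_R)\to\RR$ be 1-Lipschitz, with $|\EE F(\hat\mu^k)-F(\mu)|\le\eps$ for every $\mu$. Then there is a family $\cF$ of at most $(3R/\eps)^{kd}$ functions on $\RR^d$ such that
\[
|F(\mu)-F(\nu)|\le\D_\cF(\mu,\nu)+6\eps\qquad\text{for all }\mu,\nu\in\cP(\BB_R).
\]
Each $f\in\cF$ is 1-Lipschitz and satisfies $f(0)=0$ and $f=f\circ\Pi_R$. In particular $|f|\le R$.
\end{lem}

\begin{proof}
Take an $\eps$-net $Z\subset\BB_R$ with $|Z|\le(3R/\eps)^d$, and let $\cF$ consist of the functions
\[
f_z(x)=k\bigl[F(L(z,\Pi_Rx))-F(L(z,0))\bigr],\qquad z\in Z^{k-1}.
\]
Moving one atom by a distance $t$ moves $L$ by at most $t/k$ in $\W$, so $f_z$ is 1-Lipschitz. Let $\mu',\nu'$ be the images of $\mu,\nu$ under rounding to $Z$. The function $F\circ L$ is symmetric, so replacing the factors one at a time gives
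\[
\int F\circ L\ud(\mu'^{\otimes k}-\nu'^{\otimes k})
=\frac1k\sum_{i=0}^{k-1}\int(\mu'-\nu')f_z\ud\bigl(\mu'^{\otimes i}\otimes\nu'^{\otimes(k-1-i)}\bigr)(z).
\]
By the bias assumption, $|F(\mu')-F(\nu')|\le\D_\cF(\mu',\nu')+2\eps$. Undoing the rounding changes each side by at most $2\eps$.
\end{proof}

To combine different accuracies we use the classical device of dividing a finite family by the square root of its log-cardinality. Call a random linear functional $S$ on bounded Borel functions an \emph{$n$-fluctuation} if
\[
\PP(|S(g)|>t)\le2e^{-nt^2/8}\qquad\text{whenever }|g|\le1,\ t>0.
\]
By the Azuma-Hoeffding inequality, examples are $g\mapsto\frac1n\sum_i\xi_ig(x^i)$ and $\frac1n\sum_i(\delta_{X^i}-\lambda^i)$, where $\lambda^i$ is the conditional law of $X^i$ given $X^1,\dots,X^{i-1}$.

\begin{lem}\label{lem:union}
\begin{enumerate}
\item[(a)] Let $(\cG_\iota)$ be countably many finite families of Borel functions bounded by 1. Suppose that $h_\iota\ge\max\{1,\log|\cG_\iota|\}$ and $\sum_\iota e^{-h_\iota}\le2$. Then every $n$-fluctuation satisfies, with an absolute constant $C$,
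\[
\EE\sup_\iota\max_{g\in\cG_\iota}h_\iota^{-1/2}|S(g)|\le Cn^{-1/2}.
\]
\item[(b)] Let $\Phi'$ be a countable class of 1-Lipschitz functions bounded by 1. Suppose that $\EE\sup_{\Phi'}|S|\le C'n^{-1/2}$ for all $n$ and all $n$-fluctuations. Then, for some $c>0$ depending only on $C'$, there is a normalized class $\Phi\supset c\Phi'$ with $\EE\sup_\Phi|S|\le n^{-1/2}$ for all such $S$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), let $t\ge4$. The supremum exceeds $tn^{-1/2}$ with probability at most $2\sum_\iota e^{-h_\iota}e^{(2-t^2/8)h_\iota}\le4e^{2-t^2/8}$. Integrate in $t$.

For (b), enumerate the functions $\cos(\omega\cdot x)/(1+\|\omega\|)$ and $\sin(\omega\cdot x)/(1+\|\omega\|)$, $\omega\in\mathbb Q^d$, as $\phi_1,\phi_2,\dots$. They determine finite signed measures. By (a) with $h_i=i$, the class $\Phi=c\,(\Phi'\cup\{i^{-1/2}\phi_i\}_{i\ge1})$ works for small $c$.
\end{proof}

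\subsection{The Converse for Random Variables}

Define an increasing function on $[0,2]$ by $\psi(0)=0$ and
\begin{equation}\label{eq:psi}
\psi(r)=r\,\Bigl(d\,r^{-1/a}\log\frac4r\Bigr)^{-(\frac12-\frac1d)}.
\end{equation}

\begin{thm}\label{thm:static}
Under Assumption~\ref{assu:rate}, let $0<\theta<2a/(2a+1)$. The following hold with $c=c(a)$ and $C=C(a,\theta)$.
\begin{enumerate}
\item[(a)] There is a normalized class $\Phi$, independent of $\theta$, such that for all $\mu,\nu\in\cP(\BB)$,
\[
\D_\Phi(\mu,\nu)\ge c\,\psi\bigl(\rho(\mu,\nu)\bigr),\qquad\text{and hence}\qquad
\rho(\mu,\nu)\le C\bigl(\sqrt d\,\D_\Phi(\mu,\nu)\bigr)^\theta.
\]
\item[(b)] Let $X^1,\dots,X^n\in\BB$ have any joint law, and let $\lambda^i$ be the conditional law of $X^i$ given its predecessors. Then
\[
\EE\,\rho\Bigl(\frac1n\sum_{i=1}^n\delta_{X^i},\frac1n\sum_{i=1}^n\lambda^i\Bigr)\le C(d/n)^{\theta/2}.
\]
\end{enumerate}
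\end{thm}

\begin{proof}
\textbf{Step 1: one accuracy.} For $j\ge1$ let $\eps=2^{-j}$ and $k=\lceil\eps^{-1/a}\rceil$, and take an $\eps$-net $Z\subset\BB$ with $|Z|\le(3/\eps)^d$. For every $w\in Z^k$, the functional $F_w=\rho(\cdot,L(w))$ satisfies the hypotheses of Lemma~\ref{lem:witness}. Let $\cF_j$ be the union of the resulting families. Then
\[
\log|\cF_j|\le H_j:=2kd\log(3/\eps),\qquad H_j\ge j.
\]
Given $\nu$, some realization of $\hat\nu^k$ is within $\eps$ of $\nu$ in $\rho$. Rounding it gives $w\in Z^k$ with $F_w(\nu)\le2\eps$. Therefore
\begin{equation}\label{eq:onescale}
\rho(\mu,\nu)\le F_w(\mu)-F_w(\nu)+4\eps\le\D_{\cF_j}(\mu,\nu)+10\cdot2^{-j}.
\end{equation}

\medskip\noindent\textbf{Step 2: all accuracies.} We show that
\[
\Phi'=\bigcup_{j\ge1}H_j^{1/d-1/2}\cF_j
\]
satisfies the hypothesis of Lemma~\ref{lem:union}(b) with an absolute constant. Note that $d\ge3$, so the weights are at most 1.

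Let $Z_0=\{0\}$, and for $l\ge1$ let $Z_l$ be a maximal $2^{-l}$-separated subset of $\BB$. Let $\pi_l(x)$ be a point of $Z_l$ nearest to $\Pi_1x$, chosen measurably. By a volume comparison, at most $4^d$ points of $Z_{l-1}$ lie within $3\cdot2^{-l}$ of a given point. Thus the pair $(\pi_l,\pi_{l-1})$ takes at most $M_l=(12\cdot2^l)^d$ values. Let $\ell_j$ be the largest $l\ge1$ with $M_l\le H_j$, or $0$ if there is none. In both cases $M_{\ell_j+1}>H_j$, so
\[
2^{-\ell_j}\le24H_j^{-1/d}.
\]
Apply Lemma~\ref{lem:union}(a) to the following families together:
\begin{itemize}
\item for $l\ge1$, the $\pm1$-valued functions of $(\pi_l,\pi_{l-1})$, with $h=M_l$;
\item for $j\ge1$, the functions $2^{\ell_j}(f-f\circ\pi_{\ell_j})$, $f\in\cF_j$, with $h=H_j$.
\end{itemize}
The resulting supremum $\Lambda$ satisfies $\EE\Lambda\le Cn^{-1/2}$. For $f\in\cF_j$ we have $f\circ\pi_0=0$. Also, $f\circ\pi_l-f\circ\pi_{l-1}$ is $3\cdot2^{-l}$ times a convex combination of functions of the first kind. Hence
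\[
|S(f)|\le\Lambda\Bigl(3\sum_{l=1}^{\ell_j}2^{-l}\sqrt{M_l}+2^{-\ell_j}\sqrt{H_j}\Bigr)\le C\Lambda H_j^{1/2-1/d},
\]
because the sum is geometric with ratio $2^{d/2-1}\ge\sqrt2$. This proves the claim. Let $\Phi$ be the class given by Lemma~\ref{lem:union}(b).

\medskip\noindent\textbf{Step 3: conclusion.} Let $r=\rho(\mu,\nu)\in(0,2]$, and choose $j$ with $r/40<2^{-j}\le r/20$. By \eqref{eq:onescale},
\[
\D_\Phi(\mu,\nu)\ge cH_j^{1/d-1/2}\,r/2\ge c\,\psi(r).
\]
Since $2(1/\theta-1)>1/a$, we have $\psi(r)\ge c(a,\theta)\,r^{1/\theta}/\sqrt d$. This proves (a). The expected $\D_\Phi$-distance between the two measures in (b) is at most $n^{-1/2}$, so (b) follows from (a) and Jensen's inequality.
\end{proof}

\section{Examples Showing that Theorem~\ref{thm:static}(a) Is Sharp}\label{sec:examples}

In our main example, one part of the measure encodes a codeword, and the codeword selects the test function that is applied to another part. Sampling only has to identify the codeword and estimate one integral. An IPM has to account for all the test functions at once.

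For $\mu\in\cP(\BB)$ and $\eps>0$, define
\[
\tau(\mu)=\int(x_1)_+\ud\mu(x),\qquad g_\eps(\mu)=\bigl(\eps/6-|\tau(\mu)-\eps|\bigr)_+ .
\]
For each $\mu$, at most one of the numbers $g_{2^{-j}}(\mu)$ is nonzero. We will also use an elementary inequality. Let $g,g',h,h'$ be bounded families of nonnegative numbers, with $g_s=0$ for $s\ne s_0$. Then
\begin{equation}\label{eq:select}
\Bigl|\sup_s\min\{g'_s,h'_s\}-\sup_s\min\{g_s,h_s\}\Bigr|\le\sup_s|g'_s-g_s|+|h'_{s_0}-h_{s_0}|.
\end{equation}
Indeed, once $g'$ has been replaced by $g$, only the index $s_0$ contributes.

\begin{lem}\label{lem:block}
Let $\eps>0$ and $k\in\mathbb N$ satisfy $q:=\lfloor(16\eps)^{-d}/k\rfloor\ge16$, and put $m=\lfloor\frac k2\log_2(q/4)\rfloor\ge k$. There is a 1-Lipschitz functional $F=F_{\eps,k}$ on $\cP(\BB)$, with $0\le F\le g_\eps$, that has the following properties.
\begin{enumerate}
\item[(a)] For all $\mu$, $n$ and $0<a\le1/2$,
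\[
\EE|F(\hat\mu^n)-F(\mu)|\le2\eps(k/n)^a+2n^{-1/2}.
\]
\item[(b)] Suppose that $\EE\sup_{f\in\Phi}|\sum_{i=1}^m\xi_if(x^i)|\le A_0\sqrt m$ for all $x^1,\dots,x^m\in\BB$. Then there are $\mu,\nu\in\cP(\BB)$ with
\[
\tau(\mu)=\tau(\nu)=\eps,\quad F(\mu)=\eps/6,\quad F(\nu)=0,\quad \D_\Phi(\mu,\nu)\le11A_0\,\eps\,m^{1/d-1/2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $\delta=(2m)^{-1/d}/16$. Since $2m\le kq\le(16\eps)^{-d}$, we have $\eps\le\delta\le1/16$. A ball of radius $1/8$ contains a $2t$-separated set of at least $(16t)^{-d}$ points. We can therefore choose
\begin{itemize}
\item a $2\eps$-separated set $Z$ of $kq$ points within $1/8$ of $-\frac34e_1$;
\item $2m$ points $y_1^\pm,\dots,y_m^\pm$ that are $2\delta$-separated and lie within $1/8$ of $-\frac14e_1$.
\end{itemize}
The functions $\varphi_z(x)=(\eps-\|x-z\|)_+$ and $\chi_i^\pm(x)=(\delta-\|x-y_i^\pm\|)_+$ are positive on pairwise disjoint subsets of $\{x_1<0\}$. Any combination of them with coefficients in $[-1,1]$ is thus 1-Lipschitz. For $s\in\{\pm1\}^m$ let
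\begin{equation}\label{eq:fs}
f_s=\sum_{i=1}^ms_i(\chi_i^+-\chi_i^-).
\end{equation}

A Hamming ball of radius $k/2$ in $\{1,\dots,q\}^k$ contains at most $2^kq^{k/2}$ words. The greedy Gilbert-Varshamov construction gives at least $(q/4)^{k/2}\ge2^m$ words at mutual distance greater than $k/2$. Split $Z$ into $k$ groups of $q$ points, and let each word choose one point from each group. This gives sets $I_s\subset Z$, indexed by $s\in\{\pm1\}^m$, with $|I_s|=k$ and $|I_s\triangle I_{s'}|>k$ for $s\ne s'$.

For $v\in\RR^Z$, let $|v|_{(k)}$ be the sum of the $k$ largest numbers $|v_z|$. This is a norm, and $|v|_{(k)}\le\min\{|v|_1,\sqrt k\,|v|_2\}$. Set $p(\mu)=(\mu\varphi_z)_{z\in Z}$ and $v_s=\frac\eps{3k}\mathbf 1_{I_s}$, and define
\[
G_s(\mu)=\bigl(\eps/6-|p(\mu)-v_s|_{(k)}\bigr)_+,\qquad
F(\mu)=\min\Bigl\{g_\eps(\mu),\ \max_s\min\{G_s(\mu),|\mu f_s|\}\Bigr\}.
\]
All these functionals are 1-Lipschitz. Since $|v_s-v_{s'}|_{(k)}=\eps/3$ for $s\ne s'$, at most one $G_s(\mu)$ is nonzero.

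For (a), the bounds $\sum_z\varphi_z\le\eps$ and $\sum_z\varphi_z^2\le\eps^2$ give
\[
\EE\max_s|G_s(\hat\mu^n)-G_s(\mu)|\le\EE|p(\hat\mu^n)-p(\mu)|_{(k)}\le\eps\min\{2,\sqrt{k/n}\}\le2\eps(k/n)^a.
\]
By \eqref{eq:select}, the only other errors come from $\tau$ and from one function $f_{s_0}$, where $s_0$ depends only on $\mu$. Each has expectation at most $n^{-1/2}$.

For (b), consider
\[
\nu_s=\frac1{3k}\sum_{z\in I_s}\delta_z+\frac1{6m}\sum_{i=1}^m(\delta_{y_i^+}+\delta_{y_i^-})+\frac13\delta_{3\eps e_1},\qquad
\mu_s=\nu_s+\frac\eps{6m\delta}\sum_{i=1}^ms_i(\delta_{y_i^+}-\delta_{y_i^-}).
\]
Both are probability measures, because $\eps\le\delta$. Both have $\tau=\eps$ and $p=v_s$. Moreover $\nu_sf_s=0$ and $\mu_sf_s=\eps/3$. Thus $F(\nu_s)=0$ and $F(\mu_s)=\eps/6$. Finally,
\[
2^{-m}\sum_s\D_\Phi(\mu_s,\nu_s)\le\frac\eps{6m\delta}\,2A_0\sqrt m\le11A_0\,\eps\,m^{1/d-1/2},
\]
so some $s$ gives the required pair.
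\end{proof}

A single scalar functional now attains the modulus \eqref{eq:psi} at all small scales, against every admissible class.

\begin{thm}\label{thm:sharp}
Let $0<a\le1/2$ and $d>1/a$. There is $F:\cP(\BB)\to\RR$ such that $\rho(\mu,\nu)=|F(\mu)-F(\nu)|$ satisfies Assumption~\ref{assu:rate} and has the following property. For every admissible $\Phi$ and every $0<r\le r_0$, there are $\mu,\nu\in\cP(\BB)$ with
\[
\rho(\mu,\nu)\ge r,\qquad\D_\Phi(\mu,\nu)\le CA_3\,\psi(r).
\]
The constants $r_0,C>0$ depend only on $a$.
\end{thm}

\begin{proof}
Let $\eps_j=2^{-j}$ and $k_j=\lfloor\eps_j^{-1/a}\rfloor$, and let $q_j,m_j$ be as in Lemma~\ref{lem:block}. Since $d$ is an integer greater than $1/a$, we have $d-1/a\ge\kappa d$ for some $\kappa=\kappa(a)>0$. Thus $(16\eps_j)^{-d}/k_j\ge2^{(\kappa j-4)d}$. For $j\ge j_0(a)$ it follows that $q_j\ge16$ and $m_j\ge c\,d\,j\,\eps_j^{-1/a}$. Define
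\[
F=\frac15\sup_{j\ge j_0}F_{\eps_j,k_j}=\frac15\sup_{j\ge j_0}\min\{g_{\eps_j},F_{\eps_j,k_j}\}.
\]
This functional is 1-Lipschitz. By \eqref{eq:select} and Lemma~\ref{lem:block}(a), its expected sampling error is at most $\frac15(3n^{-1/2}+2n^{-a})\le n^{-a}$.

For small $r$, choose $j\ge j_0$ with $30r\le\eps_j<60r$. Take the pair given by Lemma~\ref{lem:block}(b) with $A_0=\sqrt2A_3$. All other scales vanish on this pair, since $\tau=\eps_j$ there. Hence $\rho(\mu,\nu)=\eps_j/30\ge r$, while $\D_\Phi(\mu,\nu)\le CA_3\eps_jm_j^{1/d-1/2}\le CA_3\psi(r)$.
\end{proof}

Letting $r\to0$ shows that no exponent above $2a/(2a+1)$ works in all dimensions. Fixing $r$ and letting $d\to\infty$ shows that the factor $\sqrt d$ is needed.

The converse also fails if $\Phi$ is required to be the unit ball of a reproducing kernel Hilbert space (RKHS). The proof uses the orthogonality argument behind Barron's lower bound for linear approximation \cite{Barron}.

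\begin{prop}\label{prop:rkhs}
For every $d\ge3$ there is $\rho$ satisfying Assumption~\ref{assu:rate} with $a=1/2$ and having the following property. If an admissible class $\Phi$ is the unit ball of an RKHS and $\rho/\D_\Phi^\theta$ is bounded, then $\theta\le2/d$.
\end{prop}

\begin{proof}
For each $m=2^j$, $j\ge1$, take $\delta$, $y_i^\pm$ and $f_s$ as in \eqref{eq:fs}. Let $s$ range only over the $m$ rows of a Hadamard matrix, and let $\Psi$ be the class of all the functions $j^{-1/2}f_s$. By Lemma~\ref{lem:union}(a), $\rho=c\D_\Psi$ satisfies Assumption~\ref{assu:rate} with $a=1/2$.

Let $\lambda_s$ be uniform on $\{y_i^{s_i}\}_{i\le m}$. Then $\rho(\lambda_s,\lambda_{-s})\ge cj^{-1/2}m^{-1/d}$. The columns of the matrix are orthogonal and $\D_\Phi$ is a Hilbert distance, so the average of $\D_\Phi^2(\lambda_s,\lambda_{-s})$ over the rows equals
\[
m^{-2}\sum_{i=1}^m\D^2_\Phi(\delta_{y_i^+},\delta_{y_i^-})\le4A_1^2/m .
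\]
Letting $j\to\infty$ gives $\theta\le2/d$.
\end{proof}

\section{Application to the McKean-Vlasov SDE}\label{sec:mv}

Fix $T>0$. Let $W^1,W^2,\dots$ be independent $d$-dimensional Brownian motions. Independently of these, let $\eta^1,\eta^2,\dots$ be independent with law $\mu_0\in\cP^2(\RR^d)$. Consider the particle system and its McKean-Vlasov copies,
\begin{align*}
\ud X^{n,i}_t&=B(X_t^{n,i},\bar\mu^n_t)\ud t+\Sigma(X_t^{n,i},\bar\mu_t^n)\ud W_t^i,&\bar\mu_t^n&=\frac1n\sum_{i=1}^n\delta_{X_t^{n,i}},\\
\ud Y^i_t&=B(Y_t^i,\mu_t)\ud t+\Sigma(Y_t^i,\mu_t)\ud W_t^i,&\mu_t&=\mathcal L(Y_t^i),
\end{align*}
with $X_0^{n,i}=Y_0^i=\eta^i$. Here $\mathcal L$ denotes the law. We write $\|\cdot\|_F$, $\|\cdot\|_{\tr}$ and $\|\cdot\|_{\mathrm{op}}$ for the Frobenius, trace and operator norms.

\begin{assu}\label{assu:mv}
The maps $B$ and $\Sigma$ on $\RR^d\times\cP^1(\RR^d)$ take values in $\RR^d$ and $\RR^{d\times d}$. They satisfy $\|B\|+\|\Sigma\|_F\le K$ and
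\[
\|B(x,\mu)-B(x',\mu')\|+\|\Sigma(x,\mu)-\Sigma(x',\mu')\|_F\le K\bigl(\|x-x'\|+\W(\mu,\mu')\bigr).
\]
\end{assu}

Both systems are then well posed, by the usual Picard iteration. No ellipticity is required. Put $\Gamma=\Sigma\Sigma^{\mathrm T}$, and define the weak and strong errors
\[
w_n(\mu_0)=\sup_{t\le T}\W\bigl(\mathcal L(X_t^{n,1}),\mu_t\bigr),\qquad s_n(\mu_0)=\EE\sup_{t\le T}\|X_t^{n,1}-Y_t^1\|.
\]
They satisfy $w_n\le s_n\le C(K,T)$. Our converse assumes a rate only for the weak error.

\begin{thm}\label{thm:dynamic}
Under Assumption~\ref{assu:mv}, suppose that for some $A\ge1$ and $0<a\le1$,
\begin{equation}\label{eq:weak}
w_n(\mu_0)\le ARn^{-a}\qquad\text{for all }n\ge1,\ R\ge1,\ \mu_0\in\cP(\BB_R).
\end{equation}
Then for every $0<\theta<a/(a+2)$ there is a normalized class $\Phi$ such that
\begin{equation}\label{eq:holder}
\|B(x,\mu)-B(x,\nu)\|+\|\Gamma(x,\mu)-\Gamma(x,\nu)\|_{\tr}\le CAR\,\bigl(d\,\D_\Phi(\mu,\nu)\bigr)^\theta
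\end{equation}
for all $R\ge1$, $x\in\BB_R$ and $\mu,\nu\in\cP(\BB_R)$. The constant $C$ depends only on $K,T,a,\theta$.
\end{thm}

For $\|v\|\le1$ and a symmetric matrix $Q$ with $\|Q\|_{\mathrm{op}}\le1$, set
\[
G_{x,v,Q}(\mu)=v\cdot B(x,\mu)+\tr\bigl(Q\Gamma(x,\mu)\bigr).
\]
This function is bounded by $K'=K+2K^2$ and is $K'$-Lipschitz in $(x,\mu)$. The next lemma turns convergence of the dynamics into a static bias estimate. Its proof, given in Appendix~\ref{app:bias}, places an isolated atom at $x$ and reads the coefficients from its short-time motion.

\begin{lem}\label{lem:bias}
Under the hypotheses of Theorem~\ref{thm:dynamic}, let $0<b<a/4$. For all $R\ge1$, $x\in\BB_R$, $\mu\in\cP(\BB_R)$, $n\ge1$ and $v,Q$ as above,
\[
|\EE G_{x,v,Q}(\hat\mu^n)-G_{x,v,Q}(\mu)|\le C(K,T,a,b)\,ARn^{-b}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}]
Write $\theta=2b'/(2b'+1)$. Then $b'<a/4$, and we fix $b\in(b',a/4)$. The left side of \eqref{eq:holder} equals
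\[
\omega(x,\mu,\nu)=\sup_{v,Q}\,[G_{x,v,Q}(\mu)-G_{x,v,Q}(\nu)].
\]
This is the supremum of a linear form over the unit ball of a normed space of dimension at most $2d^2$. It is therefore at most twice the maximum over a fixed $1/2$-net with at most $5^{2d^2}$ points.

For integers $i,j\ge0$, put $R=2^i$, $\eps=2^{-j}$ and $k=\lceil(CAR/\eps)^{1/b}\rceil$. If $C$ is large enough, Lemma~\ref{lem:bias} shows that every $G_{x,v,Q}/K'$ with $x\in\BB_R$ satisfies the hypotheses of Lemma~\ref{lem:witness}. Let $\cF_{ij}$ be the union of the resulting families, as $(v,Q)$ ranges over the net above and $x$ over an $\eps$-net of $\BB_R$. Then
\[
\omega(x,\mu,\nu)\le C\bigl(\D_{\cF_{ij}}(\mu,\nu)+\eps\bigr)\qquad\text{for }x\in\BB_R,\ \mu,\nu\in\cP(\BB_R).
\]
Moreover, since $b'<b$, for some $C_1\ge1$ we have
\[
\log|\cF_{ij}|\le(k+1)d\log(3R/\eps)+2d^2\log5\le h_{ij}:=C_1d^2(AR/\eps)^{1/b'}.
\]
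As $h_{ij}\ge1+i+j$, the sum $\sum_{i,j}e^{-h_{ij}}$ is less than 1. Lemma~\ref{lem:union}, applied to the families $2^{-i}\cF_{ij}$, gives a normalized class $\Phi$ that contains every $c\,2^{-i}h_{ij}^{-1/2}\cF_{ij}$. Therefore
\[
\omega(x,\mu,\nu)\le C\Bigl(\eps+R\,(AR/\eps)^{1/(2b')}\,d\,\D_\Phi(\mu,\nu)\Bigr).
\]
Let $\mu\ne\nu$ and $\zeta=(d\,\D_\Phi(\mu,\nu))^\theta>0$. If $AR\zeta\ge1$, then \eqref{eq:holder} follows from $\omega\le2K'$. Otherwise choose $j\ge0$ with $AR\zeta\le\eps<2AR\zeta$. Since $1/\theta-1/(2b')=1$, both terms are at most $CAR\zeta$. For general $R$, round up to a power of two.
\end{proof}

This yields the characterization. We take $\Sigma$ to be the nonnegative square root of $\Gamma$, because the laws of the processes only determine $\Gamma$.

\begin{thm}\label{thm:iff}
For each $d$, let $(B,\Sigma)$ satisfy Assumption~\ref{assu:mv} with the same $K$, and let $\Sigma$ be symmetric and nonnegative definite. The following statements are equivalent. Each asserts its bound for all $d$, $n$ and $R\ge1$, with its own constants $C,\alpha,\gamma>0$ independent of these.
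\begin{enumerate}
\item[(a)] $w_n(\mu_0)\le C(dR)^\alpha n^{-\gamma}$ for all $\mu_0\in\cP(\BB_R)$.
\item[(b)] There are normalized classes $\Phi_d$ such that, for all $x\in\BB_R$ and $\mu,\nu\in\cP(\BB_R)$,
\[
\|B(x,\mu)-B(x,\nu)\|+\|\Sigma(x,\mu)-\Sigma(x,\nu)\|_F\le C(dR)^\alpha\,\D_{\Phi_d}(\mu,\nu)^\gamma.
\]
\item[(c)] $s_n(\mu_0)\le C(dR)^\alpha n^{-\gamma}$ for all $\mu_0\in\cP(\BB_R)$.
\end{enumerate}
\end{thm}

\begin{proof}
All three left sides are bounded in terms of $K$ and $T$. We may therefore multiply $\alpha$ and $\gamma$ by a common factor in $(0,1]$, and assume that $\alpha,\gamma\le1$.

Clearly (c) implies (a). If (a) holds, Theorem~\ref{thm:dynamic} applies with $A=Cd$. Statement (b) then follows from the Powers-St\o rmer inequality \cite{PS}, which says that $\|M-N\|_F^2\le\|M^2-N^2\|_{\tr}$ for nonnegative definite matrices $M,N$.

Assume (b), and denote its left side by $\omega'(x,\mu,\nu)\le2K$. We use the synchronous coupling, as in \cite{Sznitman,HHL}. Let $\hat\mu_t^n$ be the empirical measure of $Y_t^1,\dots,Y_t^n$. By exchangeability, $\EE\W(\bar\mu_t^n,\hat\mu_t^n)^2\le\EE\|X_t^{n,1}-Y_t^1\|^2$. Assumption~\ref{assu:mv} and the inequalities of Doob and Gronwall then give
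\[
s_n(\mu_0)^2\le C\int_0^T\EE\,\omega'(Y_t^1,\hat\mu_t^n,\mu_t)^2\ud t\le C\int_0^T\EE\,\omega'(Y_t^1,\hat\mu_t^n,\mu_t)\ud t.
\]
Let $M\ge1$. Since $\EE\|Y_t^1\|^2\le CR^2$, projecting all three arguments by $\Pi_M$ changes the last integrand by at most $CR^2/M$. The projection of $\hat\mu_t^n$ is an empirical measure of the projection of $\mu_t$. By (b), \eqref{eq:HHL} and Jensen's inequality,
\[
s_n(\mu_0)^2\le CR^2/M+CdM(M/\sqrt n)^\gamma.
\]
Taking $M=n^{\gamma/6}$ gives $s_n(\mu_0)^2\le CdR^2n^{-\gamma/6}$, which proves (c).
\end{proof}

Lemma~\ref{lem:bias} loses a factor of four in the rate. The next theorem shows that this loss is real. In particular, the Lipschitz condition of \cite[Assumption 4.1]{HHL} is not necessary for the rate $n^{-1/2}$.

\begin{thm}\label{thm:dynsharp}
Let $0<a\le1/2$ and $\theta>a/(a+2)$. For all sufficiently large $d$ there are coefficients satisfying Assumption~\ref{assu:mv}, with $\Sigma$ constant and $K$ absolute, such that:
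\begin{enumerate}
\item[(a)] $s_n(\mu_0)\le Cn^{-a}$ for all $\mu_0\in\cP^2(\RR^d)$, $n$ and $T$, with $C$ absolute;
\item[(b)] for every admissible $\Phi$, the ratio $\|B(0,\mu)-B(0,\nu)\|/\D_\Phi(\mu,\nu)^\theta$ is unbounded over $\mu\ne\nu$ in $\cP(\BB_3)$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $x=(u,y,z)\in\RR^3\times\RR^{d'}\times\RR$, where $d'=d-4>4/a$. Let $\mu^\circ$ be the image of $\mu$ under $x\mapsto\Pi_1y$, and let $N(\mu)=\int(2-\|u\|)_+\ud\mu$. Put $\eps_j=2^{-j}$ and $k_j=\lfloor\eps_j^{-4/a}\rfloor$. For $j\ge j_0$, with $j_0$ large, Lemma~\ref{lem:block} provides $F_j=F_{\eps_j,k_j}$ in dimension $d'$. Let $\Sigma$ be the orthogonal projection onto the $u$-coordinates, and define
\[
B=\Bigl(0,0,\sum_{j\ge j_0}j^{-2}\beta_j\Bigr),\qquad
\beta_j(u,\mu)=\min\bigl\{(\eps_j-\|u\|)_+,\ (\eps_j-N(\mu))_+,\ F_j(\mu^\circ)\bigr\}.
\]
Each $\beta_j$ is 1-Lipschitz and bounded by 1, so Assumption~\ref{assu:mv} holds.

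For (a), note that $X^{n,i}$ and $Y^i$ have the same $(u,y)$-coordinates, and that $\beta_j$ does not depend on the $z$-coordinates. Let $U$ be the $u$-coordinate of $Y^1$, which is a Brownian motion in $\RR^3$. Let $\hat\mu_t^n$ be the empirical measure of the $Y^i_t$. Then
\[
s_n(\mu_0)\le\sum_jj^{-2}\int_0^\infty\EE|\beta_j(U_t,\hat\mu_t^n)-\beta_j(U_t,\mu_t)|\ud t.
\]
Fix $j$ and write $\eps=\eps_j$. Changing the second entry of the minimum first, and then the third, bounds the absolute difference by
\[
\mathbf 1_{\{\|U_t\|<\eps\}}\Bigl(|N(\hat\mu_t^n)-N(\mu_t)|+\mathbf 1_{\{N(\mu_t)\le\eps\}}\,|F_j((\hat\mu_t^n)^\circ)-F_j(\mu_t^\circ)|\Bigr).
\]
Replace the first atom of $\hat\mu_t^n$ by an independent copy. This changes the bracket by at most $4/n$ and makes it independent of $U_t$. By Lemma~\ref{lem:block}(a) and $\eps k_j^a\le\eps^{-3}$, the expectation is at most
\begin{equation}\label{eq:occ}
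C\,\PP(\|U_t\|<\eps)\bigl(n^{-1/2}+\mathbf 1_{\{N(\mu_t)\le\eps\}}\,\eps^{-3}n^{-a}\bigr).
\end{equation}
The expected total time that Brownian motion in $\RR^3$, started at $u$, spends within $\eps$ of the origin is
\[
\int_{\|w\|<\eps}\frac{\ud w}{2\pi\|u-w\|}\le\min\{\eps^2,\eps^3/\|u\|\}.
\]
So the first term of \eqref{eq:occ} integrates to at most $C\eps^2n^{-1/2}$. If the second term is ever nonzero, let $t_0$ be the first time at which $N(\mu_t)\le\eps$. This time is deterministic, and $\PP(\|U_{t_0}\|\le1)\le N(\mu_{t_0})\le\eps$. The Markov property gives
\[
\int_{t_0}^\infty\PP(\|U_t\|<\eps)\ud t\le\eps\cdot\eps^2+\eps^3.
\]
Thus the second term integrates to at most $Cn^{-a}$. Summing over $j$ proves (a).

For (b), fix $u_0$ with $\|u_0\|=2$, and embed the unit ball of $\RR^{d'}$ into $\BB_3$ by $y\mapsto(u_0,y,0)$. The restriction of $\Phi$ satisfies the hypothesis of Lemma~\ref{lem:block}(b) with $A_0=\sqrt6A_3$. Let $\mu,\nu$ be the images of the resulting pair for $F_j$. On both measures $N$ vanishes, and so does every $\beta_i$ with $i\ne j$. Since $m\ge k_j$ in that lemma,
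\[
\|B(0,\mu)-B(0,\nu)\|=\frac{\eps_j}{6j^2},\qquad
\D_\Phi(\mu,\nu)\le CA_3\,\eps_j^{\,1+\frac2a(1-\frac2{d'})}.
\]
Because $\theta>a/(a+2)$, we have $\theta\bigl(1+\frac2a(1-\frac2{d'})\bigr)>1$ for large $d$. The ratio then tends to infinity with $j$.
\end{proof}

\section{Conclusion}

Up to H\"older powers and polynomial factors in the dimension, the metrics of \cite{HHL} account for every Wasserstein-Lipschitz distance or functional on a ball that can be sampled without CoD. They also account for every bounded, autonomous, Lipschitz McKean-Vlasov system that converges without CoD from all initial laws. At the rate $n^{-1/2}$, the critical H\"older exponent is $1/2$ for sampling and $1/5$ for the dynamics.

Several questions remain. The class $\Phi$ that we construct depends on the given object, and we make no claim that $\D_\Phi$ can be evaluated efficiently. For the dynamics we have found the critical exponent as $d\to\infty$ when $a\le1/2$, but not the exact modulus in a fixed dimension, nor the optimal exponent for faster weak rates. Finally, the example in Theorem~\ref{thm:dynsharp} has degenerate noise, and we do not know whether ellipticity improves the exponent.

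\appendix
\section{Proof of Lemma~\ref{lem:bias}}\label{app:bias}

All constants below, including those in $O(\cdot)$, depend only on $K,T,a,b$. Abbreviate $G=G_{x,v,Q}$. Write $b=a/(4+\kappa)$ with $\kappa>0$, and put
\[
r=n^{-b}\le1,\qquad t=\min\{T,1\}\,r^{2+\kappa}.
\]

\medskip\noindent\textbf{Step 1: the initial law and the test function.} Obtain $\tilde\mu$ from $\mu$ by moving to $x$ all the mass at distance less than $3r$ from $x$. Start both systems from
\[
\mu_0=r\delta_x+(1-r)\tilde\mu\in\cP(\BB_R).
\]
Then $\W(\mu_0,\mu)\le5Rr$ and $p:=\mu_0(\{x\})\ge r$. All the other mass of $\mu_0$ is at distance at least $3r$ from $x$. Define
\[
P(y)=v\cdot(y-x)+(y-x)^{\mathrm T}Q(y-x),\qquad f(y)=P(y)\min\bigl\{1,(2-\|y-x\|/r)_+\bigr\}.
\]
For $\|y-x\|\le2r$ we have $|P(y)|\le6r$ and $\|\nabla P(y)\|\le5$. Hence $|f|\le6$ and $\mathrm{Lip}(f)\le11$.

\medskip\noindent\textbf{Step 2: a short-time expansion.} Let $(V_s,\lambda_s)$ stand for either $(X_s^{n,1},\bar\mu_s^n)$ or $(Y_s^1,\mu_s)$. Let $\EE_0$ denote expectation given all the initial positions. The Burkholder-Davis-Gundy constants for Euclidean martingales do not depend on the dimension. Since the coefficients are bounded, for $s\le t$ and $\ell\ge2$ we have
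\begin{equation}\label{eq:moments}
\EE_0\|V_s-V_0\|^\ell\le C_\ell\,s^{\ell/2},\qquad\EE_0\W(\lambda_s,\lambda_0)\le C\sqrt s.
\end{equation}
The second bound follows from the first, applied to every particle.

Put $\Delta=\|V_t-V_0\|$. When $\Delta\le r$, the choice of $\mu_0$ gives $f(V_t)=P(V_t)\mathbf 1_{\{V_0=x\}}$ almost surely. When $\Delta>r$, the two sides differ by at most $C(1+\Delta^2)\le C(\Delta/r)^\ell$. Choose $\ell$ with $\kappa\ell/2\ge4+\kappa$. By \eqref{eq:moments},
\[
\EE f(V_t)=\EE\bigl[P(V_t)\mathbf 1_{\{V_0=x\}}\bigr]+O(r^{4+\kappa}).
\]
On the event $\{V_0=x\}$, It\^o's formula, Assumption~\ref{assu:mv} and \eqref{eq:moments} give
\begin{align*}
\EE_0P(V_t)&=\int_0^t\EE_0\Bigl[\bigl(v+2Q(V_s-x)\bigr)\cdot B(V_s,\lambda_s)+\tr\bigl(Q\Gamma(V_s,\lambda_s)\bigr)\Bigr]\ud s\\
&=tG(\lambda_0)+O(t^{3/2}).
\end{align*}
Since $\sqrt t\le r$, we conclude that
\begin{equation}\label{eq:expansion}
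\EE f(V_t)=pt\,\bigl(\EE[G(\lambda_0)\mid\eta^1=x]+O(r)\bigr)+O(r^{4+\kappa}).
\end{equation}

\medskip\noindent\textbf{Step 3: comparison of the two systems.} By \eqref{eq:weak}, the two values of $\EE f(V_t)$ differ by at most $11ARn^{-a}=11ARr^{4+\kappa}$. Subtract the two versions of \eqref{eq:expansion} and divide by $pt\ge cr^{3+\kappa}$. This gives
\[
\bigl|\EE[G(\bar\mu_0^n)\mid\eta^1=x]-G(\mu_0)\bigr|\le CARr.
\]
Removing the conditioning moves one atom within $\BB_R$, at a cost of at most $CR/n\le CRr$. Finally, couple $\mu_0$ and $\mu$ optimally, independently for each sample. This shows that replacing $\mu_0$ by $\mu$ changes each of the two terms by at most $K'\W(\mu_0,\mu)\le CRr$. Hence $|\EE G(\hat\mu^n)-G(\mu)|\le CARr=CARn^{-b}$. \qed

\end{document}
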